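# The Value of Knowing the Age of Information in Feedback Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The age of information and the value of information are both computed from timestamps. In this paper, we determine what feedback control loses when the timestamps are missing. The process is linear, controllable, unstable, and driven by nondegenerate Gaussian noise. Its full state is observed after an exogenous random delay, and the cost is a positive definite quadratic form. Over all delay processes whose age never exceeds $d$, the worst-case optimal cost with timestamps is $\rho^{2d+o(d)}$, where $\rho$ is the spectral radius. We prove that without timestamps it is $\rho^{2\kappa d+o(d)}$, where $\kappa=19/11$ in dimension one and $\kappa=\max\{1,(h+4)/(n+2)\}$ in dimension $n\ge2$. Here $h$ is the topological entropy divided by $\log\rho$. The worst case is produced by very old observations, which the age ignores. Hence, when $\kappa>1$, delay processes with identical ages can have exponentially different optimal costs. We also prove that, for delays that are independent over time, removing the timestamps leaves the condition for mean-square stabilizability unchanged, apart from a boundary case.

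## 1 Introduction

A networked control system acts on observations that were generated some time ago. When processing times are random, observations arrive out of order, and an old one can appear long after newer ones have been used. Think of a remotely steered vehicle whose position fixes pass through several buffers. If every fix carries a timestamp, the controller keeps the newest and ignores the rest. Otherwise, it may mistake a place where the vehicle once was for the place where it is now.

The *age of information* [2] measures how fresh the newest observation is. Soleymani, Baras, and Johansson [1] related this metric to the *value of information* for a Gauss–Markov process with random processing delay. They compared a decision maker that sees the observations and their timestamps with one that sees only the timestamps. In both structures the age is known, so obsolete observations can be discarded and the delays matter only through the age. This leaves two basic questions. What is knowledge of the age itself worth? And does a small age still secure good control when the controller is not told what the age is?

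We answer these questions by studying the remaining structure, in which the observations are available and the timestamps are not. Our main theorem gives the exact exponential growth rate of the worst-case optimal cost under the guarantee that the age is at most $d$. It covers every controllable unstable process with full-state observations, nondegenerate Gaussian noise, and positive definite weights. The rate equals the rate with timestamps exactly when $h\le n-2$. Our second theorem concerns independent delays, as in [1]. It implies that every such process can be stabilized without timestamps under any finite i.i.d. delay, however heavy its tail.

The exponent has a simple explanation. To recognize fresh data, the controller steers the state to random points in a ball of radius $T$, at cost $T^2$. A fresh state is predictable up to an ellipsoid of volume $\rho^{hd}$, which an old state hits with probability about $\rho^{hd}/T^n$. The resulting confusion can last another $d$ steps, and then costs $\rho^{4d}$. Balancing the two costs gives $(h+4)/(n+2)$. In dimension one, two successive confusions matter more than one, and the exponent becomes $19/11$. We prove that no nonlinear, time-varying, or randomized controller achieves a smaller exponent.

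Several lines of work are close to ours. Sinopoli *et al.* [3] and Schenato [4] studied estimation under losses and random delays when generation times are known. Champati *et al.* [5] and Etcibasi *et al.* [6] expressed performance through the age, again with known generation times. For unknown delays, Middleton and Miller [7] and Qi *et al.* [8] bounded the delay margin of linear time-invariant control. Miller and Davison [9] handled an uncertain constant delay by time-varying control, and Wakaiki *et al.* [10] treated timestamps with an unknown clock offset. Here, the delay may change arbitrarily at every step, and we optimize over all causal controllers.

Our controllers borrow known ideas. Injecting a private random input to expose replayed data is the watermarking of Mo and Sinopoli [11], who used it for detection. Scoring competing explanations of the data comes from multiple hypothesis tracking [12]. Random labeling and signaling through the plant appear in the work of Sahai and Mitter [13], and raising a scale under uncertainty is the zooming of Brockett and Liberzon [14]. The entropy is the one in the data-rate theorem [15], and our converse ends with a two-point argument in the manner of Le Cam [16]. To our knowledge, both theorems are new.

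Section 2 sets up the problem, and Section 3 contains the results and their proofs. Section 4 evaluates them on examples, and Section 5 concludes.

## 2 Problem Statement

We use the process and output model of [1], over an infinite horizon:
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=x_{k-\tau_k},\qquad k\ge0, \tag{1}$$
with $x_0=0$. Here $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and the $w_k$ are independent zero-mean Gaussian vectors with covariance $W\succ0$. We assume throughout that $(A,B)$ is controllable and that the spectral radius $\rho$ of $A$ exceeds one.

The delays $\tau_k\in\{0,\dots,k\}$ have a joint law $\nu$. They may be dependent over time, but they are independent of the noise and of any randomization used by the controller.

The *stamped* and *unstamped* information sets are
$$\mathcal I^s_k=\{y_t,\tau_t\mid t\le k\},\qquad \mathcal I^u_k=\{y_t\mid t\le k\}.$$
A policy chooses $u_k$ as a Borel function of its information set and a private random seed. For $Q\succ0$ and $R\succ0$, its loss is
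$$\Phi=\limsup_{N\to\infty}\frac1{N+1}\,\mathsf E\sum_{k=0}^N\big(x_{k+1}^TQx_{k+1}+u_k^TRu_k\big). \tag{2}$$
Let $J^s(\nu)$ and $J^u(\nu)$ be the infima of $\Phi$ over stamped and unstamped policies.

The model in [1] also has an event trigger, a price per packet, and a one-step channel delay. These do not affect our theorems. The price adds a bounded term to (2). The controllers that prove our theorems use only data that are at least one step old, while our lower bounds allow the controller to see every $y_k$ immediately.

With $\lambda_1,\dots,\lambda_n$ the eigenvalues of $A$, define
$$h=\sum_{i=1}^n\frac{\max\{0,\log|\lambda_i|\}}{\log\rho}\in[1,n],\qquad
\kappa=\begin{cases}19/11,& n=1,\\[1mm] \max\Big\{1,\dfrac{h+4}{n+2}\Big\},& n\ge2.\end{cases} \tag{3}$$

## 3 Main Results

We begin with the two quantities that we wish to relate.

**Definition 1.** The age of information at time $k$ is $\zeta_k=k-\max_{t\le k}(t-\tau_t)$. An observation is *obsolete* if it does not increase this maximum. The class $\mathcal D_d$ consists of all delay laws under which $\zeta_k\le d$ for all $k$, almost surely.

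**Definition 2.** The value of the timestamps under a law $\nu$ with $J^s(\nu)<\infty$ is $J^u(\nu)-J^s(\nu)$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm. Put
$$G=\rho^d,\qquad \Sigma_j=\textstyle\sum_{t=0}^{j-1}A^tW(A^t)^T.$$
The notation $f\lesssim g$ means that $f\le Cd^Cg$ for all large $d$. Constants $C$ may depend on the system and on fixed auxiliary parameters. They do not depend on $d$, time, the delays, or the sample path. An event is *negligible* if its probability is $O(e^{-Cd})$ for every $C$, with the same uniformity. Time intervals are always intersected with $\{0,1,\dots\}$.

The first two lemmas describe the uncertainty caused by the age alone.

**Lemma 1.** *Fix an integer $i$. Then $\|A^t\|\lesssim G$ for $0\le t\le d+i$, $\|\Sigma_{d+i}\|\lesssim G^2$, and $G^h\lesssim(\det\Sigma_{d+i})^{1/2}\lesssim G^h$.*

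*Proof.* The first two bounds follow from the Jordan form. For the third, put $j=d+i$. Choose a basis in which $A=\operatorname{diag}(A_+,A_-)$, where $A_+$ carries the eigenvalues of modulus greater than one. Then $|\det A_+|^d=G^h$.

With $\Xi=\operatorname{diag}(A_+^{-j},I)$, we have $\|\Xi A^t\|\lesssim1$ for $t<j$. Hence $\det(\Xi\Sigma_j\Xi^T)\lesssim1$, which is the upper bound. The lower bound follows from $\Sigma_j\succeq C^{-1}\big(I+A^{j-1}(A^{j-1})^T\big)$. ∎

**Lemma 2.** *Every stamped policy, and hence every unstamped policy, satisfies $\mathsf E|x_{k+1}|^2\ge\lambda_{\min}(W)\,\mathsf E\rho^{2\zeta_k}$.*

*Proof.* Condition on the delays and put $s=k-\zeta_k$. The inputs $u_0,\dots,u_k$ are functions of the seed and of $w_0,\dots,w_{s-1}$. Thus $x_{k+1}$ is the sum of $A^{\zeta_k}w_s$ and a vector independent of $w_s$. Finally, $\|A^j\|\ge\rho^j$ for all $j$. ∎

Next, we introduce a family of probing controllers. Split the state as $x_k=\bar x_k+z_k$, where
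$$\bar x_{k+1}=A\bar x_k+Bu_k,\qquad z_{k+1}=Az_k+w_k,\qquad \bar x_0=z_0=0.$$
The controller knows $\bar x_k$. The increment $w_{s,t}=z_t-A^{t-s}z_s$ is Gaussian with covariance $\Sigma_{t-s}$.

By controllability, there is a gain $K$ such that $F=A-BK$ satisfies $F^n=0$. Given an estimate $\hat z_k$, an amplitude $a_k\ge0$, and an integer period $P\ge1$, we apply
$$u_k=-K(\bar x_k+\hat z_k)+a_k\xi_k. \tag{4}$$
The private probes $\xi_k$ are independent, and $\xi_k$ is uniform on the cube $3\big(1+(k\bmod P)\big)\mathbf 1+[0,1]^m$.

Let $\mathcal F_k$ be generated by all delays, all noises, and $\xi_0,\dots,\xi_{k-1}$, with $\mathcal F_k=\mathcal F_0$ for $k<0$. The variables $x_k$, $\bar x_k$, and $y_k$ are $\mathcal F_k$-measurable.

**Lemma 3.** *Under (4), the following hold.*

*(i) The state obeys*
$$x_{k+1}=Fx_k+BK(z_k-\hat z_k)+a_kB\xi_k+w_k, \tag{5}$$
*and*
$$\sup_k\big(\|x_k\|_2+\|u_k\|_2\big)\le C\Big(1+\sup_k\|z_k-\hat z_k\|_2+P\sup_k\|a_k\|_2\Big).$$

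*(ii) Suppose that $\hat z_k$ and $a_k>0$ are $\mathcal F_{k-n}$-measurable for all $k$. Let $s\ne t$ and $\chi=\max\{s,t\}\ge n$. Given $\mathcal F_{\chi-n}$, the vector $\bar x_t-\bar x_s$ has a density bounded by $C\big(\min_{\chi-n\le j<\chi}a_j\big)^{-n}$.*

*Proof.* Part (i) follows from $u_k=-Kx_k+K(z_k-\hat z_k)+a_k\xi_k$ and $F^n=0$.

For (ii), note that $\bar x_{k+1}=F\bar x_k-BK\hat z_k+a_kB\xi_k$. All $\hat z_j$ and $a_j$ with $j<\chi$ are $\mathcal F_{\chi-n}$-measurable. With $\delta=|t-s|$, the difference $\bar x_\chi-\bar x_{\chi-\delta}$ is therefore an $\mathcal F_{\chi-n}$-measurable vector plus
$$\sum_{i=0}^{n-1}a_{\chi-1-i}\,B_i\,\xi_{\chi-1-i},\qquad B_i=\begin{cases}F^iB,& i<\delta,\\ F^iB-F^{i-\delta}B,& i\ge\delta.\end{cases}$$
The matrix $[B_0\ \cdots\ B_{n-1}]$ arises from the controllability matrix of $(F,B)$ by unit triangular column operations, so it has rank $n$. Choose $n$ independent columns and condition on all other probe coordinates. This gives the density bound. The constant is uniform because the matrix depends only on $\min\{\delta,n\}$. ∎

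Without timestamps, we build $\hat z_k$ from guesses of the generation times. A *candidate* is a pair $v=(s,k)$ with $n\le s\le k$, representing the guess that $y_k=x_s$. It is *true* if $s=k-\tau_k$, and *false* otherwise. Its prediction and its error at time $t\ge s$ are
$$z_t(v)=A^{t-s}(y_k-\bar x_s),\qquad e_t(v)=|z_t(v)-z_t|.$$
In particular, $e_s(v)=|x_{k-\tau_k}-x_s|$. We add a true candidate, the *root*, with $s=0$ and prediction zero. The *index* of a false candidate is $\chi(v)=\max\{s,k-\tau_k\}$.

We now specify a policy for the class $\mathcal D_d$. Fix $\varepsilon\in(0,1)$ and put
$$D=d+3n,\qquad P=10D,\qquad H=G^{1+\varepsilon},\qquad b=\begin{cases}2,&n=1,\\1,&n\ge2.\end{cases}$$
If $n=1$, we use only one input with a nonzero coefficient, so that we may take $m=1$.

Let $\mathcal L_t$ be the list of candidates $(s,k)$ with $t-n-d\le s\le k\le t-n$, together with the root if $t\le d+2n$. This list has $O(d^2)$ members. It contains a true candidate whenever the age is at most $d$. Only listed candidates are used by this policy.

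The *parents* of $v=(s,k)$ are the members of $\mathcal L_{s-n}$. Give the root weight one, and define residuals and weights by
$$r(v',v)=\tfrac1d\big|\Sigma_D^{-1/2}\big(z_s(v)-z_s(v')\big)\big|,\qquad
\omega(v)=\min\Big\{1,\max_{v'\in\mathcal L_{s-n}}\omega(v')\,e^{1-r(v',v)}\Big\}. \tag{6}$$
A maximizer in (6) is called the *best parent*. All ties are broken by a fixed rule.

The estimate $\hat z_t$ is the prediction of a member of $\mathcal L_t$ of largest weight. The amplitude responds to disagreement within the list:
$$\Delta_t=\max_{v\in\mathcal L_t}\omega(v)|z_t(v)-\hat z_t|,\qquad a_t=\max_{t-D\le j\le t}\alpha(\Delta_j),$$
$$\alpha(\Delta)=\begin{cases}G^\kappa,&\Delta\le H,\\ G^{23/11},&H<\Delta\le H^b,\\ H^{b+1},&\Delta>H^b.\end{cases} \tag{7}$$
The middle case occurs only for $n=1$, and $\alpha$ is nondecreasing. This policy is unstamped, and $\hat z_t$ and $a_t$ are $\mathcal F_{t-n}$-measurable.

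In the next three lemmas, we fix an arbitrary delay sequence with age at most $d$. Let $e^{-S_t}$ be the largest weight of a true member of $\mathcal L_t$, and put
$$M_t=\max_{v\in\mathcal L_t}\omega(v)e_t(v),\qquad N_t=1+\max_{t-D\le s\le t}\big|\Sigma_D^{-1/2}w_{s,t}\big|.$$

**Lemma 4.** *The following hold.*

*(i) For each fixed $q\ge1$, $\|N_t\|_q+\|e^{S_t}\|_q\lesssim1$. The events $\{N_t>d\}$ and $\{S_t>1\}$ are negligible.*

*(ii) We have $|\hat z_t-z_t|\le e^{S_t}M_t$, $\ \Delta_t\le2M_t$, and $M_t\lesssim e^{S_t}\Delta_t+GN_t$.*

*(iii) A true $v\in\mathcal L_t$ has $e_t(v)\lesssim GN_t$. If $v=(s,k)\in\mathcal L_t$ has best parent $v'$ and $r=r(v',v)$, then*
$$e_s(v)\lesssim e_{s-n}(v')+GN_s+Gr,\qquad e_t(v)\lesssim Ge_s(v)+GN_t, \tag{8}$$
$$\omega(v)e_t(v)\lesssim GN_t+Ge^{-r/2}\big(\omega(v')e_{s-n}(v')+GN_s\big). \tag{9}$$

*(iv) If $v=(s,k)$ is false, $v'$ is any parent, and $r=r(v',v)$, then*
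$$\mathsf E\big[e^{-r/2}\,\big|\,\mathcal F_{\chi(v)-n}\big]+\mathsf P\big(r\le d^2\,\big|\,\mathcal F_{\chi(v)-n}\big)\lesssim\frac{G^h}{\alpha(\Delta_{s-n})^n}. \tag{10}$$

*Proof.* (i) The claims about $N_t$ follow from Gaussian tail bounds, because $\Sigma_{t-s}\preceq\Sigma_D$.

For $S_t$, take a true $v_0\in\mathcal L_t$ and follow true parents $v_1,v_2,\dots$ to the root, making choices that depend only on the delays. The residuals $r_i=r(v_{i+1},v_i)$ depend on disjoint sets of noises, so they are independent. Each is stochastically dominated by $1/d$ times the norm of a standard Gaussian vector. Iterating (6) gives
$$e^{qS_t}\le\sum_{l\ge0}\prod_{i<l}e^{q(r_i-1)},$$
where the sum stops at the root. For $q=d^{3/2}$, each factor has mean at most $e^{Cd-d^{3/2}}\le1/2$. Hence $\mathsf E\exp(d^{3/2}S_t)\le2$, which proves the claims.

(ii) The selected candidate $\hat v$ has the largest weight in the list, and this weight is at least $e^{-S_t}$. Since $\omega(\hat v)|\hat z_t-z_t|\le M_t$, the first two inequalities follow. For the third, use $M_t\le\Delta_t+|\hat z_t-z_t|$. Comparison with a true candidate of weight $e^{-S_t}$ gives $|\hat z_t-z_t|\lesssim e^{S_t}\Delta_t+GN_t$.

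(iii) The first claim and (8) follow from Lemma 1 and the identities
$$z_t(v)-z_t=A^{t-s}\big(z_s(v)-z_s\big)-w_{s,t},$$
$$z_s(v)-z_s=\big(z_s(v)-z_s(v')\big)+A^n\big(z_{s-n}(v')-z_{s-n}\big)-w_{s-n,s}.$$
To obtain (9), multiply by $\omega(v)\le\min\{1,\omega(v')e^{1-r}\}$ and use $re^{-r/2}\le1\le N_s$.

(iv) With $t'=k-\tau_k$, the vector $z_s(v)-z_s(v')$ equals $\bar x_{t'}-\bar x_s$ plus the $\mathcal F_{\chi(v)-n}$-measurable vector $z_{t'}-z_s(v')$. Since $s\le\chi(v)\le s+d$, we have $a_j\ge\alpha(\Delta_{s-n})$ for $\chi(v)-n\le j<\chi(v)$. Now integrate against the density bound of Lemma 3(ii), and use $(\det\Sigma_D)^{1/2}\lesssim G^h$. ∎

The next lemma shows that the largest amplitude in (7) controls the far tail of the error. From here until Theorem 2, let $p=2+\varepsilon$.

**Lemma 5.** *We have*
$$\sup_t\|M_t\|_p\lesssim G+\sup_t\big\|\min\{M_t,H^{b+1}\}\big\|_p.$$
*In particular, $\sup_t\|x_t\|_2\le e^{Cd}$.*

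*Proof.* Put $Y_t=\max_{t-D\le j\le t}(e^{S_j}+N_j)$. By Lemma 4(ii) and (iii), true candidates and false candidates with $\Delta_{s-n}\le H^b$ have weighted errors at most $X_t=Cd^CGH^bY_t$. Hence $M_t\le X_t+X_t'$, where
$$X_t'=Cd^CG\sum_{v,v'}\mathbb 1_{\{\Delta_{s-n}>H^b\}}\,e^{-r(v',v)/2}\,(M_{s-n}+GN_s).$$
The sum runs over false $v=(s,k)\in\mathcal L_t$ and their parents.

The variables $\Delta_{s-n}$, $M_{s-n}$, and $N_s$ are $\mathcal F_{\chi(v)-n}$-measurable. On $\{\Delta_{s-n}>H^b\}$, the right side of (10) is $G^hH^{-(b+1)n}\le G^{-2-3\varepsilon}$. Therefore
$$\|X_t'\|_p\lesssim G^{1-(2+3\varepsilon)/p}\Big(\max_{j<t}\|M_j\|_p+G\Big).$$
The exponent of $G$ in front is negative. Thus, for large $d$, the whole coefficient is at most $1/2$, including its polynomial factor. Since $M_t\le\min\{M_t,X_t\}+X_t'$, induction on $t$ yields
$$\sup_t\|M_t\|_p\le2\sup_t\|\min\{M_t,X_t\}\|_p+G.$$

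Outside the negligible event $\{Y_t>2d\}$, we have $X_t\le H^{b+1}$. By the Cauchy–Schwarz inequality and Lemma 4(i), that event contributes at most one to the norm. This proves the first claim.

By Hölder's inequality and Lemma 4(i) and (ii),
$$\|\hat z_t-z_t\|_2\lesssim\|M_t\|_p. \tag{11}$$
The second claim follows from (11) and Lemma 3(i). ∎

It remains to bound the probabilities of moderate errors.

**Lemma 6.** *We have $\mathsf P(M_t>H/2)\lesssim G^{h-n\kappa}$. If $n=1$, then also $\mathsf P(M_t>H^2/2)\lesssim G^{-28/11}$.*

*Proof.* Call time $t$ *typical* if, for all $j\in[t-4D,t]$ and $v\in\mathcal L_j$,
$$N_j\le d,\qquad S_j\le1,\qquad e_j(v)\le\exp(d^{3/2}).$$
Since $e_s(v)=|x_{k-\tau_k}-x_s|$, Lemma 5 and (8) give $\|e_j(v)\|_2\le e^{Cd}$. Together with Lemma 4(i), this shows that atypicality is negligible.

Call a false candidate a *match* if $r(v',v)\le d^2$ for some parent $v'$. Call $j$ a *match time* if some match has index $j$. This event belongs to $\mathcal F_j$. Only polynomially many listed candidates have index $j$, so (10) gives
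$$\mathsf P(j\text{ is a match time}\mid\mathcal F_{j-n})\lesssim G^{h-n\kappa}. \tag{12}$$

Call $v$ *heavy* if $\omega(v)\ge e^{2-d^2}$. By (6), a heavy false candidate has residual at most $d^2$ from its best parent, and is therefore a match. That parent has weight at least $e^{1-d^2}$. It is thus either true or a match with a strictly smaller index.

Let $t$ be typical and $j\in[t-3D,t]$. Candidates that are not heavy contribute at most one to $M_j$. Lemma 4(iii) now gives two facts.

- **(a)** If $[j-D,j-1]$ contains no match time, every heavy member of $\mathcal L_j$ is true. Hence $M_j\lesssim G$.
- **(b)** If $[j-2D,j-1]$ contains at most one match time, every heavy $v\in\mathcal L_j$ is true or has a true best parent. Hence $e_j(v)\lesssim G^2$ for these $v$, and $M_j\lesssim G^2$.

Fact (a) and (12) prove the first claim.

Now let $n=1$, so that the bound in (12) is $G^{-8/11}$. Up to a negligible event, $t$ is typical, and so are the actual generation times of all members of $\mathcal L_t$.

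Suppose that $M_t>H^2/2$ is attained at $v=(s,k)$. Then $v$ is heavy and false, hence a match. By (9), its best parent $v'$ satisfies
$$\omega(v')e_{s-1}(v')\gtrsim G^{1+2\varepsilon}.$$
Thus $v'$ is heavy, and Lemma 4(ii) gives $\Delta_{s-1}>H$. Put $t'=k-\tau_k$. We claim that
$$I_v=[s-4D,s-1]\cup[t'-4D,t'-1]$$
contains at least two match times.

Suppose that it does not. By (b), $M_j\lesssim G^2$, and hence $\Delta_j\le H^2$, throughout the windows that define $a_{s-1}$ and $a_{t'-1}$. Therefore
$$a_{s-1}=G^{23/11},\qquad a_{t'-1}\in\{G^{19/11},G^{23/11}\}.$$
If $t'=0$, we instead read $a_{-1}\xi_{-1}$ as zero. Since $F=0$, equation (5) and Lemma 4(ii) give
$$|x_j-a_{j-1}B\xi_{j-1}|\lesssim G^2\qquad\text{for }j=s,t'.$$
Moreover, (8) and fact (b) applied to $v'$ give $|x_{t'}-x_s|=e_s(v)\lesssim G^2$. Hence
$$|a_{t'-1}\xi_{t'-1}-a_{s-1}\xi_{s-1}|\lesssim G^2.$$

We have $23/11>2$ and $3\le\xi_j\lesssim1$, and probes at different residues modulo $P$ differ by at least two. The last display therefore forces $a_{t'-1}=G^{23/11}$ and $t'\equiv s\pmod P$. Since $t'\ne s$ and $t'\le s+d$, it follows that $t'\le s-10D$. The two intervals in $I_v$ are thus disjoint. Both amplitudes exceed $G^\kappa$, so by (a) each interval contains a match time. This contradiction proves the claim.

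All times in $I_v$ precede $\chi(v)$. Consider the event that $I_v$ contains two match times and $\Delta_{s-1}>H$. It belongs to $\mathcal F_{\chi(v)-1}$, and two applications of (12) bound its probability by a polynomial factor times $G^{-16/11}$. On this event, (10) shows that $v$ is a match with conditional probability $\lesssim G^{1-23/11}$. Summing over $v\in\mathcal L_t$ gives the bound $G^{-28/11}$. ∎

We turn to lower bounds, and construct a delay law $\nu_d$ that presents the controller with its own past states. Put
$$\ell=d-1\ge3,\qquad L_1=\lceil G^{n\kappa}\rceil,\qquad L_2=\lceil G^{31/11}\rceil.$$
Divide time into frames of length $(b+1)\ell$. In a frame that starts at time $s_0$, put $s_i=s_0+i\ell$. The output is $x_{s_0}$ throughout the frame, except at the times $s_i$ and $s_i+1$ for $1\le i\le b$. These two times form *stage* $i$.

For each frame and stage, draw independently a uniform mode (storing or replaying), a uniform order $o\in\{0,1\}$, and a pointer $U$ uniform on $\{1,\dots,L_i\}$. Regardless of the mode, the pointer *addresses* stage $i$ of the frame $U$ frames earlier, if that frame exists.

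- In the *storing* mode, both outputs equal $x_{s_i-1}$, and the state $x_{s_i}$ is called stored. A stored state is *intact* in a later frame if no frame strictly in between has addressed it.
- In the *replaying* mode, $y_{s_i+o}=x_{s_i}$, and the other output is a *decoy*. The decoy is the addressed state if that state is stored and intact, and is $x_{s_0}$ otherwise.

The delays depend only on these draws. They are bounded by $e^{Cd}$, every decoy is obsolete, and $\zeta_k\le\ell+1=d$. Hence $\nu_d\in\mathcal D_d$.

An intact state has a component that the controller has never seen. For a stage time $s=s_i$, put
$$\eta_i=w_{s-1}-\mathsf E[w_{s-1}\mid Aw_{s-1}+w_s].$$
This vector is Gaussian with covariance $\Lambda=(W^{-1}+A^TW^{-1}A)^{-1}\succ0$, and is independent of $Aw_{s-1}+w_s$. At every stage, we use these two vectors as primitive variables in place of $(w_{s-1},w_s)$. Then $\eta_i$ enters $z_s$ additively and enters no other $z_t$. We call $x_{s_i}-\eta_i$ the *center* of $x_{s_i}$.

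Fix $c_0$ with $\mathsf P(|\eta_i|>c_0)\le1/10$. For a given frame, let $\mathcal C_i$ be the set of points within distance $c_0+\sqrt n$ of the center of some intact stage-$i$ state from the preceding $L_i$ frames. The next lemma shows that no controller can avoid this set often while keeping the state small.

**Lemma 7.** *For every unstamped policy, $T\ge1$, and $N\ge L_i$, the expected number of frames among the first $N$ in which*
$$x_{s_i}\notin\mathcal C_i,\qquad|x_{s_i}|\le T,\qquad|\eta_i|\le c_0 \tag{13}$$
*is at most $CNT^n/L_i$. The constant does not depend on the policy.*

*Proof.* Call a frame *durable* if its stage $i$ is in the storing mode and none of the next $L_i$ frames addresses it. This event is independent of (13), and has probability $\frac12(1-1/L_i)^{L_i}\ge\frac18$.

Partition $\mathbb R^n$ into unit cubes. Consider two durable frames that satisfy (13) and whose centers lie in the same cube. They must be more than $L_i$ frames apart, since otherwise the later state would lie in $\mathcal C_i$. Under (13), the center lies in one of at most $CT^n$ cubes. Hence at most $CT^n(N/L_i+1)$ of the first $N$ frames are durable and satisfy (13). Taking expectations proves the lemma. ∎

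**Lemma 8.** *Suppose that $\kappa>1$, and fix $\varepsilon\in(0,1)$. Then $J^u(\nu_d)\ge G^{2\kappa-3\varepsilon}$ for all large $d$.*

*Proof.* Suppose that an unstamped policy has $\Phi<G^{2\kappa-3\varepsilon}$. No constant below depends on this policy.

Choose a frame uniformly among the first $N$, where $N$ is sufficiently large, and include this choice in $\mathsf P$ and $\mathsf E$. Since $Q\succ0$,
$$\mathsf E|x_{s_i}|^2\lesssim G^{2\kappa-3\varepsilon},\qquad1\le i\le b+1. \tag{14}$$
Let $\mathcal B_i=\{x_{s_i}\notin\mathcal C_i,\ |\eta_i|\le c_0\}$. Apply Markov's inequality and Lemma 7, with $T=G^{\kappa-\varepsilon}$ for $i=1$ and $T=G^{23/11-\varepsilon}$ for $i=2$. This gives
$$\mathsf P(\mathcal B_1)\lesssim G^{-\varepsilon},\qquad\text{and}\qquad\mathsf P(\mathcal B_2)\lesssim G^{-8/11-\varepsilon}\quad\text{if }n=1. \tag{15}$$

*Conditioning on the past.* Let $\mathcal H$ be generated by the frame number, the seed, the draws of all earlier frames, and all primitive noise variables before $s_0$ except the $\eta$'s of the intact states. No intact state has yet been output. By induction on time, all outputs and inputs before $s_1$ are therefore $\mathcal H$-measurable. So are the centers of the intact states and the sets $\mathcal C_i$.

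Given $\mathcal H$, the intact states are independent Gaussian vectors with covariance $\Lambda$ around their centers. They are also independent of the noises and draws of the current frame. Restricted to the event that it is an intact state, the stage-$i$ decoy thus has a conditional subprobability density $f_i$. This density is $1/L_i$ times a sum of Gaussian densities, so $f_i\ge1/(CL_i)$ on $\mathcal C_i$.

Let $g$ be the centered Gaussian density with covariance $\Sigma_\ell$. By Lemma 1, $\sup g\lesssim G^{-h}$. Hence there are numbers $\pi_i\gtrsim G^h/L_i$ such that
$$f_i(y)\ge\pi_i\,g(y-\mu)\qquad\text{for all }y\in\mathcal C_i,\ \mu\in\mathbb R^n. \tag{16}$$

*Two explanations of the same outputs.* Write $Z_i^0=y_{s_i}$ and $Z_i^1=y_{s_i+1}$. For $o\in\{0,1\}$, consider the event that all $b$ stages replay an intact state with order $o$. Given $\mathcal H$, the outputs $Z=(Z_i^0,Z_i^1)_{i\le b}$ have on this event the subprobability density
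$$p^o(Z)=4^{-b}\prod_{i=1}^bg(Z_i^o-\mu_i^o)\,f_i(Z_i^{1-o}).$$
Here $\mu_1^0=\mu_1^1=\mathsf E[x_{s_1}\mid\mathcal H]$, and
$$\mu_{i+1}^o=A^\ell Z_i^o+\sum_{t=s_i}^{s_{i+1}-1}A^{s_{i+1}-1-t}Bu_t.$$
The inputs in this sum are functions of $\mathcal H$ and of the first $i$ pairs of outputs. They are the same functions for both values of $o$, because the policy is unstamped.

On the event considered, $x_{s_{b+1}}$ has conditional mean $\mu_{b+1}^o$. Using $|\mu|^2+|\mu'|^2\ge\frac12|\mu-\mu'|^2$, we obtain
$$\mathsf E|x_{s_{b+1}}|^2\ge\frac12\,\mathsf E\int\min\{p^0(Z),p^1(Z)\}\,\big|A^\ell(Z_b^0-Z_b^1)\big|^2\,dZ. \tag{17}$$

Define a probability measure $\mathsf Q$ by keeping the law of $\mathcal H$ and giving $Z$ the conditional density
$$\prod_{i=1}^bg(Z_i^0-\mu_i^0)\,g(Z_i^1-\mu_i^1).$$
Let $\mathcal G_j$ be the event that $Z_i^0,Z_i^1\in\mathcal C_i$ for all $i\le j$. By (16) and (17),
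$$\mathsf E|x_{s_{b+1}}|^2\gtrsim\pi_1\cdots\pi_b\;\mathsf E_{\mathsf Q}\Big[\mathbb 1_{\mathcal G_b}\big|A^\ell(Z_b^0-Z_b^1)\big|^2\Big]. \tag{18}$$

*The event $\mathcal G_b$ is likely under $\mathsf Q$.* Under $\mathsf Q$, each $Z_1^o$ has the same joint law with $\mathcal H$ as $x_{s_1}$ has under $\mathsf P$. Therefore
$$\mathsf Q(Z_1^o\notin\mathcal C_1)\le\tfrac1{10}+\mathsf P(\mathcal B_1).$$

If $b=2$, let $\psi(\mu)=\int_{\mathbb R\setminus\mathcal C_2}g(y-\mu)\,dy$. Condition on $\mathcal H$, on the replay of an intact state with order $o$ at stage one, and on the first pair of outputs. The vector $\eta_2$ is independent of this conditioning. Hence $\mathcal B_2$ has conditional probability at least $\max\{0,\psi(\mu_2^o)-\frac1{10}\}$. Applying (16) at stage one gives
$$\mathsf P(\mathcal B_2)\ge\frac{\pi_1}4\Big(\mathsf Q\big(\mathcal G_1\cap\{Z_2^o\notin\mathcal C_2\}\big)-\frac1{10}\Big).$$
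Here $\pi_1\gtrsim G^{-8/11}$, so $\mathsf P(\mathcal B_2)/\pi_1\to0$ by (15).

In either case, the complement of $\mathcal G_b$ is covered by at most four events, each of $\mathsf Q$-probability at most $\frac1{10}$ plus a vanishing term. Thus $\mathsf Q(\mathcal G_b)\ge1/2$ for large $d$.

*The contradiction.* The inputs cancel in $Z_i^0-Z_i^1$. Under $\mathsf Q$, the vector $A^\ell(Z_b^0-Z_b^1)$ is therefore centered Gaussian with covariance $2A^\ell\Sigma_{b\ell}(A^\ell)^T$. In some direction its variance is at least $2\lambda_{\min}(W)\rho^{2(b+1)\ell-2}$.

A centered Gaussian variable retains a fixed positive fraction of its second moment on every event of probability at least $1/2$. So (18) yields
$$\mathsf E|x_{s_{b+1}}|^2\gtrsim\pi_1\cdots\pi_b\,G^{2(b+1)}.$$
For $n\ge2$, the resulting exponent of $G$ is $h-n\kappa+4=2\kappa$, because $\kappa>1$. For $n=1$, it is $-\frac8{11}-\frac{20}{11}+6=\frac{38}{11}=2\kappa$. Both contradict (14). ∎

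These lemmas combine into our main theorem.

**Theorem 1.** *Let $(A,B)$ be controllable, $\rho>1$, and $W,Q,R\succ0$. With $\kappa$ as in (3),*
$$\sup_{\nu\in\mathcal D_d}J^s(\nu)=\rho^{2d+o(d)},\qquad\sup_{\nu\in\mathcal D_d}J^u(\nu)=\rho^{2\kappa d+o(d)}\qquad\text{as }d\to\infty.$$
*For each $d$, one unstamped policy attains the upper bound for all laws in $\mathcal D_d$, and bounds the expected stage cost uniformly in time. The lower bounds hold for the single law $\nu_d$, even though the designer knows that law.*

*Proof.* With timestamps, use (4) with $a_k=0$, $P=1$, and $\hat z_k=A^{k-s}z_s$. Here $s$ is the latest generation time among $y_0,\dots,y_{k-1}$, and $\hat z_0=0$. Lemmas 1 and 3(i) give $J^s(\nu)\lesssim G^2$ on $\mathcal D_d$.

Under $\nu_d$, the age reaches $\ell-1$ in every frame. Lemma 2 therefore gives $J^u(\nu_d)\ge J^s(\nu_d)\gtrsim G^2$. This proves the stamped claim, and the unstamped lower bound when $\kappa=1$. For $\kappa>1$, the lower bound is Lemma 8.

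For the unstamped upper bound, use the policy (4), (6), (7), and condition on the delays. Recall that $\Delta_t\le2M_t$.

If $n\ge2$, then $h-n\kappa\le2\kappa-4$, and Lemma 6 gives
$$\mathsf E\min\{M_t,H^2\}^p\lesssim H^p+H^{2p}G^{2\kappa-4},\qquad\mathsf Ea_t^2\lesssim G^{2\kappa}+H^4G^{2\kappa-4}.$$
If $n=1$, it gives
$$\mathsf E\min\{M_t,H^3\}^p\lesssim H^p+H^{2p}G^{-8/11}+H^{3p}G^{-28/11},$$
$$\mathsf Ea_t^2\lesssim G^{38/11}+G^{46/11}G^{-8/11}+H^6G^{-28/11}.$$
Every term is at most $G^{2\kappa+12\varepsilon}$. By Lemma 5, inequality (11), and Lemma 3(i),
$$\sup_k\mathsf E\big(|x_k|^2+|u_k|^2\big)\lesssim G^{2\kappa+12\varepsilon},$$
uniformly over all delay sequences with age at most $d$. Letting $\varepsilon$ tend to zero sufficiently slowly with $d$ completes the proof. ∎

In words, a guarantee of age $d$ without timestamps is worth as much, in exponent, as a guarantee of age $\kappa d$ with them. If $h\le n-2$, then $\kappa=1$. The state then has enough slowly growing directions to carry its own time label at no cost in exponent. If $h>n-2$, the worst-case value of the timestamps is $\rho^{2\kappa d+o(d)}$, which is exponentially larger than the entire stamped cost. This is always so in dimensions one and two.

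The following corollary shows that the age does not detect this loss.

**Corollary 1.** *For each large $d$, there is a law $\nu_d'\in\mathcal D_d$ that can be coupled with $\nu_d$ so that the two age trajectories coincide, while*
$$J^u(\nu_d')=\rho^{2d+o(d)},\qquad J^u(\nu_d)=\rho^{2\kappa d+o(d)}.$$

*Proof.* Obtain $\nu_d'$ by replacing every decoy with $x_{s_0}$. Both are obsolete, so the ages do not change.

Almost surely $x_{s_i}\ne x_{s_0}$. Hence the two outputs of a stage agree exactly in the storing mode. In the replaying mode, the output that differs from $x_{s_0}$ is $x_{s_i}$. All timestamps can thus be recovered with a lag of one step, and the stamped policy in the proof of Theorem 1 can be implemented. Lemma 2 gives the matching lower bound. The claim for $\nu_d$ is part of Theorem 1. ∎

The law $\nu_d$ is dependent over time. We finish by showing that for independent delays, the case considered in [1], timestamps are essentially unnecessary for stability. No bound on the age is assumed here. We call a policy *stabilizing* if $\sup_k\mathsf E(|x_k|^2+|u_k|^2)<\infty$.

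**Theorem 2.** *Let $(A,B)$ be controllable, $\rho>1$, and $W\succ0$, and let the delays $\tau_k$ be mutually independent.*

*(i) If a stabilizing stamped policy exists, then $\sup_k\mathsf E\rho^{2\zeta_k}<\infty$.*

*(ii) If $\sup_k\mathsf E\gamma^{2\zeta_k}<\infty$ for some $\gamma>\rho$, then a stabilizing unstamped policy exists.*

*In particular, (ii) applies whenever $\tau_k=\min\{k,\tau_k'\}$ with finite i.i.d. $\tau_k'$.*

*Proof.* Part (i) is Lemma 2. In the i.i.d. case, $\mathsf P(\zeta_k\ge j)=\prod_{i=1}^j\mathsf P(\tau_0'\ge i)$ for $j\le k$. This decays faster than any exponential, so the last claim follows from (ii).

To prove (ii), choose $\rho<\gamma_1<\gamma_2<\gamma$. Then choose $q>2$ with $\gamma_2^q\le\gamma^2$, and define $p$ by $1/p+1/q=1/2$. We have
$$\|A^j\|+\|w_{s,s+j}\|_p\le C\gamma_1^j.$$
Use (4) with $P=1$ and a constant amplitude $a$. The parameters $d_0$, $T$, and $a$ are chosen below, in that order.

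A candidate is *available* at time $t$ if it is the root or has the form $(s,k)$ with $k\le t-n$. The parents of $v=(s,k)$ are now all candidates available at time $s-n$. For a parent $v'$ with guessed generation time $s'$, put $j=s-s'$. At most $j+1$ parents have a given gap $j$. Define
$$\varphi(j)=\min\{1,\gamma_2^{d_0-j}\},\qquad r(v',v)=\frac{|z_s(v)-z_s(v')|}{T\gamma_2^j},$$
$$\omega(v)=\min\Big\{1,\max_{v'}\omega(v')\varphi(j)e^{1-r(v',v)}\Big\},$$
with weight one at the root. Let $\hat z_t$ be the prediction of an available candidate that maximizes $\omega(v)\varphi(t-s)$, and let $\Omega_t$ be this maximum. Then
$$|\hat z_t-z_t|\le\frac{M_t}{\Omega_t},\qquad M_t=\max_{v\text{ available}}\omega(v)\varphi(t-s)e_t(v).$$
By Hölder's inequality and Lemma 3(i), it suffices to bound $\Omega_t^{-1}$ in $L^q$ and $M_t$ in $L^p$, uniformly in $t$.

*The bound on $\Omega_t^{-1}$.* Let $v_0$ be a freshest true candidate available at $t$, and let $v_{i+1}$ be a freshest true parent of $v_i$, stopping at the root. Denote their generation times by $t_i$, and put $r_i=r(v_{i+1},v_i)$. Iterating the definition of $\omega$ gives
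$$\Omega_t^{-q}\le\varphi(t-t_0)^{-q}\sum_{l\ge0}\prod_{i<l}\varphi(t_i-t_{i+1})^{-q}e^{q(r_i-1)}, \tag{19}$$
where the sum stops at the root. With the convention $\zeta_k=0$ for $k<0$,
$$t-t_0\le\zeta_{t-n}+2n,\qquad t_i-t_{i+1}\le\zeta_{t_i-2n}+3n.$$

The event that $t_0,\dots,t_i$ take given positive values depends only on the delays $\tau_k$ with $k\ge t_i$. The age at the given time $t_i-2n$ depends only on earlier delays, so it is independent of that event. Also,
$$\varphi(\zeta+3n)^{-q}\le1+\gamma_2^{q(3n-d_0)}\gamma^{2\zeta}.$$
We can therefore choose $d_0$ so that $\sup_k\mathsf E\varphi(\zeta_k+3n)^{-q}\le2$.

Given the delays, the $r_i$ are norms of independent centered Gaussian vectors with covariances at most $CT^{-2}I$. Choose $T$ so that each $e^{qr_i}$ has conditional mean at most two. Integrating (19) first over the noise, and then successively over the gaps, gives
$$\mathsf E\,\Omega_t^{-q}\le2\sum_{l\ge0}(4e^{-q})^l<\infty.$$

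*The bound on $M_t$.* Condition on the delays, and put $\beta(v)=\omega(v)e_s(v)$. This vanishes for true candidates. For a false $v$ with best parent $v'$, write $r=r(v',v)$. Then
$$e_s(v)\le T\gamma_2^jr+C\gamma_1^je_{s'}(v')+|w_{s',s}|.$$
Multiply by $\omega(v)\le\omega(v')\gamma_2^{d_0-j}e^{1-r}$ and use $re^{1-r}\le1$. Bounding the remaining terms by a sum over all parents gives
$$\beta(v)\le T\gamma_2^{d_0}+C\sum_{v'}\gamma_2^{d_0-j}\Big(\gamma_1^je^{-r(v',v)}\beta(v')+|w_{s',s}|\Big).$$

The variable $\beta(v')$ is $\mathcal F_{\chi(v)-n}$-measurable. As in Lemma 4(iv), Lemma 3(ii) gives
$$\mathsf E\big[e^{-pr(v',v)}\,\big|\,\mathcal F_{\chi(v)-n}\big]\le\min\big\{1,C(T\gamma_2^j/a)^n\big\}.$$
Hence $\|\beta(v)\|_p\le C+\theta(a)\max_{v'}\|\beta(v')\|_p$, where
$$\theta(a)=C\sum_{j\ge0}(j+1)(\gamma_1/\gamma_2)^j\min\big\{1,C(T\gamma_2^j/a)^n\big\}^{1/p}$$
and the constants do not depend on $a$. By dominated convergence, $\theta(a)\to0$ as $a\to\infty$. Choose $a$ with $\theta(a)\le1/2$. Induction on $s$ then bounds $\|\beta(v)\|_p$ uniformly in $v$ and in the delays. Finally,
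$$M_t\le\sum_{v\text{ available}}\gamma_2^{d_0-(t-s)}\big(C\gamma_1^{t-s}\beta(v)+|w_{s,t}|\big),$$
which is bounded in $L^p$ uniformly in $t$. ∎

Theorem 2 leaves open only the boundary between the bases $\rho$ and $\gamma>\rho$. Independence cannot be dropped when $\kappa>1$. To see this, take $\rho<\gamma<\rho^\kappa$, draw $d\ge4$ once with probability proportional to $d^{-2}\gamma^{-2d}$, and then use $\nu_d$. The moment condition in (ii) holds. Yet, by Theorem 1, every unstamped policy has loss at least $\gamma^{-2d}\rho^{2\kappa d-o(d)}$ for all large $d$, so its loss is infinite.

## 4 Numerical Example

We first evaluate Theorem 1 for four processes with $\rho=1.1$, the value used in [1], taking $B$ to be a column of ones. The last two columns give the asymptotic growth factor of the worst-case optimal cost per unit of guaranteed age.

| $A$ | $n$ | $h$ | $\kappa$ | With timestamps | Without timestamps |
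|---|---|---|---|---|---|
| $1.1$ | 1 | 1 | $19/11$ | 1.210 | 1.390 |
| $\operatorname{diag}(1.1,-1.1)$ | 2 | 2 | $3/2$ | 1.210 | 1.331 |
| $\operatorname{diag}(1.1,0.5)$ | 2 | 1 | $5/4$ | 1.210 | 1.269 |
| $\operatorname{diag}(1.1,0.5,0.2)$ | 3 | 1 | $1$ | 1.210 | 1.210 |

Stable modes have no effect on the stamped exponent. They lower the unstamped exponent because the controller can write its probes into them.

Next, we show that linear control does not suffice in Theorem 2. Take $A=3$ and $B=W=1$. For $k\ge1$, let $y_k$ equal $x_k$ or $x_{k-1}$ with equal probabilities, independently over time. This is an instance of the two-point output model of [1], and Theorem 2 provides a stabilizing unstamped policy.

Consider any linear, possibly time-varying, unstamped controller. Let $\tilde x_k$ be the error of the best linear estimate of $x_k$ from $y_0,\dots,y_k$, and put $V_k=\mathsf E\tilde x_k^2$. With an independent fair sign $\sigma_k$,
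$$y_k=\tfrac12(x_k+x_{k-1})+\tfrac12\sigma_k(x_k-x_{k-1}).$$

After projecting out $y_0,\dots,y_{k-1}$, the first term becomes $2\tilde x_{k-1}+\frac12w_{k-1}$, with variance $4V_{k-1}+\frac14$. The second term is orthogonal to $x_k$, $x_{k-1}$, and the earlier outputs. Its variance is at least $V_{k-1}+\frac14$, since the same projection turns $\frac12(x_k-x_{k-1})$ into $\tilde x_{k-1}+\frac12w_{k-1}$.

Hence the new output removes at most four fifths of the prediction variance $9V_{k-1}+1$. This gives
$$\mathsf Ex_k^2\ge V_k\ge\tfrac15(9V_{k-1}+1),$$
so every linear controller has infinite loss.

## 5 Conclusion

We studied the control of an unstable, controllable Gauss–Markov process from delayed full-state observations that carry no timestamps. Under a guarantee on the age, we found the exact exponent of the worst-case optimal cost. It exceeds the stamped exponent precisely when $h>n-2$. In that case obsolete observations can dominate the cost, and the age trajectory no longer determines performance. For independent delays, probing recovers the stamped condition for stabilizability up to its boundary.

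Our worst-case law uses delays that are exponentially long in $d$, and the results assume that the delays do not react to the state. The exponent under a shorter packet lifetime, and the extension to partial observations, remain open.

## References

1. T. Soleymani, J. S. Baras, and K. H. Johansson, "Relation between value and age of information in feedback control," arXiv:2403.11926, 2024.
2. R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021.
3. B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, vol. 49, no. 9, 2004.
4. L. Schenato, "Optimal estimation in networked control systems subject to random delay and packet drop," *IEEE Trans. Autom. Control*, vol. 53, no. 5, 2008.
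5. J. P. Champati, M. H. Mamduhi, K. H. Johansson, and J. Gross, "Performance characterization using AoI in a single-loop networked control system," arXiv:1901.06694, 2019.
6. A. Y. Etcibasi, C. E. Koksal, and E. Ekici, "When mean age is not enough: Distribution-aware scheduling for networked LQR control," arXiv:2606.04361, 2026.
7. R. H. Middleton and D. E. Miller, "On the achievable delay margin using LTI control for unstable plants," *IEEE Trans. Autom. Control*, vol. 52, no. 7, 2007.
8. T. Qi, J. Zhu, and J. Chen, "Fundamental limits on uncertain delays: When is a delay system stabilizable by LTI controllers?" *IEEE Trans. Autom. Control*, vol. 62, no. 3, 2017.
9. D. E. Miller and D. E. Davison, "Stabilization in the presence of an uncertain arbitrarily large delay," *IEEE Trans. Autom. Control*, vol. 50, no. 8, 2005.
10. M. Wakaiki, K. Okano, and J. P. Hespanha, "Stabilization of systems with asynchronous sensors and controllers," arXiv:1601.07888, 2016.
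11. Y. Mo and B. Sinopoli, "Secure control against replay attacks," in *Proc. 47th Allerton Conf. on Communication, Control, and Computing*, 2009.
12. D. B. Reid, "An algorithm for tracking multiple targets," *IEEE Trans. Autom. Control*, vol. 24, no. 6, 1979.
13. A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, no. 8, 2006.
14. R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, no. 7, 2000.
15. G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, no. 2, 2004.
16. L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, vol. 1, no. 1, 1973.
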